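# A Computational No-Free-Lunch Theorem for Entangled Data Sets from One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One maximally entangled training state determines an unknown unitary, provided that unlimited copies are available. When copies are counted, every polynomial-size circuit can already be learned from polynomially many unentangled states, so entangled data cannot save exponentially many samples. We show that it can save time. Assuming quantum-secure one-way functions, for any prescribed Schmidt rank $r=2^n/n^{\omega(1)}$ we construct polynomial-size $n$-qubit circuits that are learned in polynomial time from maximally entangled data, while no polynomial-time learner does noticeably better than guessing at rank $r$. The learner may be adaptive, keep a quantum memory, and apply the inverse of the target. Under subexponential security the gap is exponential for $r\le 2^{(1-\gamma)n}$ with fixed $\gamma>0$. We also find the exchange rate between data, entanglement and shots. For a suitable family and $t$ fixed training states, an efficient learner needs $2^n/(rt)$ copies to reach constant risk, up to a factor $O(n)$ in either direction, provided that this number is polynomial and $rt^2$ is at most a small constant times $2^n/n$.

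---

*Introduction.—* A learning task can fail for lack of data or for lack of time. No-free-lunch (NFL) theorems [1] describe the first obstacle. Cryptography describes the second: a pseudorandom function is essentially determined by a few examples, yet no efficient algorithm can predict it [2].

For an $n$-qubit unitary, of dimension $d=2^n$, Poland et al. [3] showed that about $d$ unentangled training states are needed. Sharma et al. [4] then allowed each of $t$ training states to have Schmidt rank $r$ with a reference system, and found that the requirement becomes $rt\approx d$. They proposed entangled data as a route to scalable quantum machine learning. Their theorem grants unlimited copies and perfect training, and they speculated that the advantage survives when only polynomially many shots are used.

Later results point the other way. With few shots and a fixed measurement, entanglement can increase the prediction error [5]. More seriously, polynomially many unentangled examples suffice for any target with a polynomial-size circuit [6,7]. For such targets, any exponential advantage would have to be in running time. The known hardness results [7] do not provide one, since they apply equally to entangled and unentangled data.

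Here we prove that this computational advantage exists, assuming quantum-secure one-way functions. We construct families of polynomial-size circuits with a tunable threshold $D$, which can be as large as $\Theta(d/n)$. They are efficiently learnable when $D/r$ is polynomial. When $D/r$ is superpolynomial, efficient learners have risk negligibly close to one. For fixed training sets with $rt^2\le D$ and polynomial $D/(rt)$, the number of copies an efficient learner needs for constant risk is $D/(rt)$, up to a fixed polynomial in $n$. The product $rt$ identified in Ref. [4] therefore governs the cost of efficient learning for these families.

Other advantages of entanglement are of a different kind. Those for Pauli channels [8,9] concern the sample complexity of learning noise. Lower bounds for detecting time-reversal symmetry [10,11] restrict the learner's quantum memory, which we do not. Real ensembles mimic Haar unitaries on parallel inputs that are weakly entangled with one another [12], whereas we study entanglement with a reference and allow sequential queries. Cryptographic separations are known between quantum and classical examples [13,14], and between two readouts of one sensing experiment [15]. To our knowledge, no superpolynomial separation in the Schmidt rank of the data was known for learning unitaries.

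We borrow three ideas. The first is that a single use of a channel reveals a transposition symmetry only to highly entangled probes, as in the discrimination of Werner–Holevo channels [16] (see also [17]). The second is to hide keys inside a chain of pseudorandom objects, which comes from classical learning theory [18,19]. The third is the construction of pseudorandom unitaries that tolerate transposed queries [20]. Our new ingredients are two proofs that the symmetry stays hidden under many queries, and a learner that matches the first of them.

Below we recall the setting, state the theorems, and describe the targets and learners. The remaining proofs are in the Supplemental Material.

*Results.—* The goal is to predict the action of an unknown unitary $U$ on $\mathcal H_{\mathcal X}=\mathbb C^d$. The risk of a hypothesis channel $\mathcal V$ is

$$R_U(\mathcal V)=1-\int dx\,\langle x|U^\dagger\,\mathcal V(|x\rangle\langle x|)\,U|x\rangle ,\tag{1}$$

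where $dx$ is the Haar measure. A blind guess has risk $1-1/d$. For a unitary hypothesis $V$, Eq. (1) is the risk of Ref. [4] and equals [21]

$$R_U(V)=\frac{d}{d+1}\left(1-\frac{|\mathrm{Tr}\,U^\dagger V|^2}{d^2}\right).\tag{2}$$

A learner is *efficient* if it is a quantum circuit of size $\mathrm{poly}(n)$. This size includes preparing the training inputs and evaluating the hypothesis. The hypothesis may use quantum memory left over from training, but has no access to $U$. We consider two kinds of access.

An *$(r,t,N)$ learner* chooses, independently of $U$, at most $t$ states $|\psi_a\rangle\in\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal R}$ of Schmidt rank at most $r$. It obtains $N\ge1$ copies in total of the outputs $(U\otimes \mathbb 1)|\psi_a\rangle$ and processes them jointly. This is the model of Ref. [4] with copies counted.

A *rank-$r$ learner* alternates arbitrary quantum operations with $N$ queries to $U$ or $U^\dagger$. Its operations must have Kraus decompositions, independent of $U$, with the following property. For every unitary $U$ and every sequence of Kraus indices, the vector entering each query has Schmidt rank at most $r$ between the queried register and everything else. This covers adaptively chosen training states, including mixed states of Schmidt number at most $r$, with arbitrary quantum memory. It also covers all sequential algorithms with at most $\log r$ ancilla qubits. Logarithms are base two.

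With unlimited time, any family of $K$ unitaries is learned to risk $\varepsilon$ from $O(\log K/\varepsilon^2)$ unentangled examples. Indeed, classical shadows [22] of $U|x\rangle$, for random stabilizer states $|x\rangle$, estimate the risk of every candidate. For our families $\log K$ is polynomial, so the lower bounds that follow are purely computational.

*Computational NFL theorem.—* We assume that there are one-way functions secure against polynomial-size quantum circuits. Fix an even integer $m=\omega(\log n)$, an integer $L\ge3$, and a power of two $\lambda$ with $n\le\lambda\le\mathrm{poly}(n)$, such that

$$m+L+\log\lambda\le n .$$

Put $D=2^m$. All parameters are efficiently computable functions of $n$, and $\mathrm{negl}(n)$ denotes a quantity of order $n^{-\omega(1)}$. Expectations of the risk include the learner's randomness.

**Theorem 1.** *Under this assumption there is a family $\{U_k\}$ of $n$-qubit unitaries, indexed by a uniformly random key of $(L+1)\lambda$ bits and implemented by polynomial-size circuits with clean ancillas, with the following properties. Let $2^{2-L}\le\varepsilon<1$ and $1/\varepsilon\le\mathrm{poly}(n)$.*

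*(a) An efficient learner using $O(n\lambda/\varepsilon)$ copies of one maximally entangled training state reaches risk at most $\varepsilon$ with probability $1-\mathrm{negl}(n)$, for every $k$.*

*(b) Every efficient $(r,t,N)$ learner obeys*

$$\mathbb E_k[R_{U_k}]\ \ge\ 1-O\!\left(\frac{LN(rt+n)}{D}\right)-\mathrm{negl}(n).\tag{3}$$

*(c) If $rt^2\le D$ and $D/(rt)\le\mathrm{poly}(n)$, an efficient $(r,t,N)$ learner with*

$$N=O\!\left(\frac{n\lambda}{\varepsilon}\cdot\frac{D}{rt}\right)\tag{4}$$

*reaches risk at most $\varepsilon$ with probability $1-\mathrm{negl}(n)$ over $k$ and its measurements.*

Adaptivity, memory and time reversal cannot replace the missing entanglement.

**Theorem 2.** *Under the same assumption and for the same family, every efficient rank-$r$ learner with $N$ queries obeys*

$$\mathbb E_k[R_{U_k}]\ \ge\ 1-O\!\left(nLN^3\sqrt{r/D}\right)-\mathrm{negl}(n).\tag{5}$$

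*If the one-way function is subexponentially secure and $\lambda$ is a sufficiently large polynomial, then (3) and (5) hold for all learners of size at most $2^{m/40}$, with $2^{-\Omega(m)}$ in place of $\mathrm{negl}(n)$.*

The target is a direct sum of pseudorandom blocks. Each block is a symmetric or an antisymmetric matrix, and the pattern of symmetries spells out the keys of other blocks. Entangled data reads the pattern and then reconstructs the circuit. For the lower bounds we show that data of low rank cannot tell either kind of block from a Haar-random one. Equation (3) follows from the distribution of a corner of a random matrix. Equation (5) follows from a diffusion argument on the unitary group, in the spirit of Stein's method [23].

*Implications of results.—* First, take any $r$ with $g=\log(d/r)=\omega(\log n)$. Choose $L=\lfloor g/3\rfloor$, and let $m$ be the largest even integer not exceeding $n-g/2$. Maximally entangled data then gives every inverse-polynomial risk in polynomial time. At rank $r$, every efficient learner has average risk $1-\mathrm{negl}(n)$. Under subexponential security and for $r\le d^{1-\gamma}$, reaching average risk $1/2$ takes time $2^{\Omega(n)}$. This applies in particular to every method of training a quantum neural network on such data.

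Second, there is a hierarchy. For a given family, risk $1/2$ is efficiently achievable if $D/r$ is polynomially bounded, and is not if $D/r$ is superpolynomial. The threshold is therefore at $m$ ebits, up to logarithmic terms, and $m$ can be placed anywhere between $\omega(\log n)$ and $n-O(\log n)$. No higher threshold is possible for fixed training sets, because rank $d/\mathrm{poly}(n)$ simulates any efficiently prepared training state (Sec. E).

Third, fix a constant $\varepsilon\le 1/2$. Take $L=\lceil\log(4/\varepsilon)\rceil$, $\lambda<2n$, and $m$ maximal, so that $D=\Theta(d/n)$. In the range of Theorem 1(c), the number of copies needed by efficient learners satisfies

$$\Omega\!\left(\frac{d}{n\,rt}\right)\le N\le O\!\left(\frac{n\,d}{rt}\right).\tag{6}$$

The condition $rt\approx d$ of Ref. [4] thus becomes $Nrt\approx d$. Entanglement, distinct data points and shots are interchangeable, up to the factors of $n$ shown.

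Finally, the resource is entanglement and not mere correlation. With unlimited copies, even one separable mixed state can determine $U$ [24]. Theorem 2, with $r=1$, shows that such states do not help an efficient learner on our targets.

*Implementations.—* Write the basis of $\mathcal H_{\mathcal X}$ as $|j,x\rangle$, with a block label $j\in\{0,1\}^{n-m}$ and $0\le x<D$. The *level* $\ell(j)\in\{0,\dots,L\}$ is the number of leading zeros among the first $L$ bits of $j$. The next $\log\lambda$ bits give a position $i(j)$. Blocks with equal $(\ell,i)$ form a *class*.

The key is $k=(k_0,\dots,k_L)$ with $k_\ell\in\{0,1\}^\lambda$. Let $b_j$ be bit $i(j)$ of $k_{\ell(j)-1}$, and let $b_j=0$ at level zero. Let $V_j=V_{k_{\ell(j)},j}$ be the pseudorandom $m$-qubit unitaries of Sec. A. With $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\otimes\mathbb 1_{D/2}$, define

$$U_k=\sum_j|j\rangle\langle j|\otimes G_j,\qquad G_j=V_j^{T}J^{b_j}V_j .\tag{7}$$

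Then $G_j^T=(-1)^{b_j}G_j$. Each level is generated by its own key and stores the key of the preceding level.

We now prove Theorem 1(a). On the maximally entangled input, the output is proportional to

$$\sum_{j,x,y}(G_j)_{yx}\,|j,y\rangle|j,x\rangle .$$

Measure $j$, which is uniform. Then measure the swap of the registers holding $x$ and $y$, by making $m$ Bell measurements and taking the parity of the number of singlets. The result is $(-1)^{b_j}$ with certainty.

Put $h=\lceil\log(4/\varepsilon)\rceil\le L$. Every class of level at most $h$ contains at least a fraction $2^{-h-1}/\lambda\ge\varepsilon/(16\lambda)$ of the blocks. Hence $\lceil16n\lambda/\varepsilon\rceil$ copies reveal $k_0,\dots,k_{h-1}$, except with probability at most $h\lambda e^{-n}$.

Let $V$ equal $U_k$ on the levels below $h$ and the identity elsewhere. The remaining levels occupy a fraction $2^{-h}\le\varepsilon/4$ of the space, so $|\mathrm{Tr}\,U_k^\dagger V|\ge d(1-\varepsilon/2)$. Equation (2) gives risk at most $\varepsilon$. ∎

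For Theorem 1(c), the learner must interfere $(G_j)_{yx}$ with $(G_j)_{xy}$ when $x$ and $y$ belong to different training states. It does so by giving all training states a common idle component, which plays the role of the vacuum in interferometry [25]. Section D gives the procedure.

*Discussion.—* Under a standard cryptographic assumption, entangled data can turn an intractable learning problem into a tractable one, with every copy and every gate counted. This proves a form of the speculation in Ref. [4]. Some assumption is to be expected: the shadow estimates above can be minimized over keys in polynomial space, so an unconditional separation would imply $\mathsf{BQP}\ne\mathsf{PSPACE}$.

Our targets are designed for the purpose, and our learners are noiseless and not variational. It remains open whether natural many-body dynamics show a similar threshold, and whether it can survive local noise. We also do not claim that the power of $N$ in (5) is optimal.

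---

# Supplemental Material

Section A constructs the pseudorandom blocks. Section B proves, with no computational assumption, that their symmetry is hidden from data of low rank. Section C derives Theorems 1(b) and 2, and Sec. D proves Theorem 1(c). Section E shows that the threshold cannot be higher. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm.

## A. Pseudorandom blocks

We use five known results.

**(F1)** Quantum-secure one-way functions give pseudorandom functions, of any polynomial input and output length, that are secure against superposition queries [2,26]. Under subexponential security, a sufficiently large polynomial key length gives advantage at most $2^{-n}$ against circuits of size $2^n$.

**(F2)** Consider a table of independent samples from a distribution. Consider also a table made by drawing only $w$ samples and assigning to each entry an independently and uniformly chosen one of them. Then $q$ quantum queries distinguish the two with advantage $O(q^3/w)$, uniformly in the distribution [26].

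**(F3)** Let $V=C'S_RFS_LC$ act on $m$ qubits. Here $C,C'$ are random Clifford unitaries, $F$ is diagonal with independent random cube roots of unity, and $S_L,S_R$ add a random function of one half of the bits to the other half. Then $q$ queries to $V,V^\dagger,V^T,V^*$ distinguish $V$ from a Haar unitary with advantage $O(q^22^{-m/6})$ [20, Theorem 3].

**(F4)** Let $\varphi$ be a uniformly random $2^m$th root of unity. The averaged output of a circuit making $q<2^m$ controlled queries to $\varphi V$, its inverse, transpose or conjugate can be reproduced with $q$ uncontrolled queries of these types to $V$ [27, Theorem 1.1].

**(F5)** If $F:\mathrm U(D)\to\mathbb R$ is $K$-Lipschitz in $\|\cdot\|_2$, then under the Haar measure $\Pr[F\ge\mathbb EF+u]\le e^{-(D-2)u^2/(24K^2)}$ [28, Theorem 5.17].

A *block query* to a collection $(V_j)$ applies $\sum_j|j\rangle\langle j|\otimes V_j$, or its inverse, transpose or conjugate, controlled on a qubit.

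**Lemma 1.** *There are $m$-qubit unitaries $V_{\kappa,j}$, for $\kappa\in\{0,1\}^\lambda$, whose block queries are efficiently implementable given $\kappa$. For uniform $\kappa$, efficient algorithms with block queries distinguish them from independent Haar unitaries with advantage $\mathrm{negl}(n)$. In the subexponential setting, algorithms of size $\mathrm{poly}(n)2^{m/40}$ with $O(2^{m/40})$ queries have advantage $2^{-\Omega(m)}$.*

*Proof.* First draw the $V_j$ independently from (F3), each multiplied by a phase as in (F4). A block query can be simulated by two queries to the table of descriptions of the $V_j$.

Pass to a table with $w$ samples using (F2). Replace these samples by Haar unitaries one at a time, using (F3) and (F4). Then apply (F2) again to return to independent entries. The last step extends to the Haar measure by finite approximation, since acceptance probabilities are continuous in the $V_j$. The total error is

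$$O(q^3/w+wq^22^{-m/6})=O(q^32^{-m/12})\qquad\text{for } w=\lceil 2^{m/12}\rceil .$$

Each Clifford unitary, phase and function value can be sampled efficiently from $\mathrm{poly}(n)$ random bits, with total statistical error at most $2^{-n}$ over the whole table. Draw these bits from a pseudorandom function with key $\kappa$, and apply (F1). All factors are Clifford circuits, computable phases or computable involutions of the basis, so all four types of query are efficient. ∎

## B. Hiding a transposition symmetry

Fix a set $\mathcal J$ of blocks, bits $b_j$ for $j\in\mathcal J$, and arbitrary unitaries on the other blocks. We compare two laws for the block-diagonal unitary $U$:

- Under $\nu$, the blocks in $\mathcal J$ are $G_j=V_j^TJ^{b_j}V_j$ with independent Haar $V_j$.
- Under $\mu$, the blocks in $\mathcal J$ are independent Haar unitaries.

Both laws are invariant under

$$G_j\mapsto W_j^TG_jW_j\qquad(j\in\mathcal J)\tag{S1}$$

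for any fixed unitaries $W_j$. Let $f(U)$ be the acceptance probability of an algorithm, which in this section may be computationally unbounded.

### Fixed training sets

**Lemma 2.** *Suppose that the algorithm makes $N$ queries to $U$, each on a freshly prepared state whose queried register is supported in a fixed subspace $S$ of dimension at most $s$. Then*

$$|\mathbb E_\nu f-\mathbb E_\mu f|=O\big(N(s+n)/D\big).$$

*Proof.* We may assume $2s\le D$. For $j\in\mathcal J$, choose a unitary $W_j$ whose first $s$ columns span a space containing the projection of $S$ onto block $j$. The algorithm depends on $G_j$ only through the first $s$ columns of $G_jW_j=W_j^*(W_j^TG_jW_j)$.

By (S1), $W_j^TG_jW_j$ has the law of $G_j$. Write its first $s$ columns as $\binom{A_j}{Z_j}$, where $A_j$ is $s\times s$ and $Z_j^\dagger Z_j=\mathbb 1-A_j^\dagger A_j$. Apply (S1) once more with $e^{i\theta/2}\mathbb 1_s\oplus W'_j$, where $\theta$ is uniform in $[0,2\pi)$ and the $W_j'$ are independent Haar unitaries. By the polar decomposition of $Z_j$, under either law the relevant columns are distributed as

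$$M_j(\theta)=W_j^*\begin{pmatrix}e^{i\theta}A_j\\ Q_j\sqrt{\mathbb 1-A_j^\dagger A_j}\end{pmatrix}.$$

Here the $Q_j$ are independent Haar isometries, independent of $\theta$ and of the $A_j$. Define also

$$M_j'=W_j^*\begin{pmatrix}0\\ Q_j\sqrt{\mathbb 1-A_j^\dagger A_j}\end{pmatrix},\qquad M_j^0=W_j^*\begin{pmatrix}0\\ Q_j\end{pmatrix}.$$

Purify the algorithm, and let $\Psi(\theta),\Psi',\Psi^0$ be its final vectors when queries are answered by these three maps. Since $M_j^0$ is an isometry, $\Psi^0$ is a unit vector. Its law is the same under $\nu$ and $\mu$.

Put $a=\max_j\|A_j\|^2$. All three maps are contractions and $\|M_j'-M_j^0\|\le a$, so $\|\Psi'-\Psi^0\|\le Na$. Moreover, $\Psi(\theta)$ is a polynomial in $e^{i\theta}$ with constant term $\Psi'$. For every projector $\Pi$, convexity gives

$$\mathbb E_\theta\|\Pi\Psi(\theta)\|^2\ge\|\Pi\Psi'\|^2\ge\|\Pi\Psi^0\|^2-2Na .$$

Apply this to both acceptance and rejection. Under either law, $\mathbb Ef$ is then within $2N\,\mathbb Ea$ of the same number.

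It remains to bound $\mathbb Ea$. For unit vectors $\xi,\eta\in\mathbb C^s$, the quantity $\mathrm{Re}\langle\xi|A_j|\eta\rangle$ has mean zero by phase invariance. It is a 2-Lipschitz function of the underlying Haar unitary. The unit sphere has a $1/4$-net with at most $9^{2s}$ points, and $\|A_j\|$ is at most twice the maximum of this quantity over pairs of net points. By (F5) and a union bound,

$$\Pr[a\ge4u^2]\le d\,9^{4s}e^{-(D-2)u^2/96}.$$

Integrating gives $\mathbb Ea=O((s+n)/D)$. ∎

### Arbitrary queries of bounded rank

**Lemma 3.** *For a rank-$r$ algorithm making $N$ queries to $U$ or $U^\dagger$,*

$$|\mathbb E_\nu f-\mathbb E_\mu f|=O\big(nN^3\sqrt{r/D}\big).$$

*Proof.* By inserting dummy queries on fresh product states, at most doubling $N$, we may fix the order of forward and inverse queries. Regard $f$ as a function on the group $\mathrm U(D)^{\mathcal J}$.

Let $\{H_\alpha\}$ be a basis of the Hermitian block-diagonal matrices supported on $\mathcal J$, with $\mathrm{Tr}\,H_\alpha H_\beta=\delta_{\alpha\beta}/D$. For basis states of $\mathcal H_{\mathcal X}$, write $x\sim y$ if both lie in the same block of $\mathcal J$. Then

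$$\sum_\alpha H_\alpha\otimes H_\alpha^T=\frac1D\sum_{x\sim y}|x\rangle\langle y|\otimes|x\rangle\langle y| .$$

*Step 1: an operator bound.* Let $T:\mathcal H_{\mathcal X}\otimes\mathcal M\to\mathcal H_{\mathcal X}\otimes\mathcal M'$ be a contraction, and put

$$\Lambda(T)=\sum_\alpha H_\alpha TH_\alpha^T=\sum_\alpha H_\alpha^TTH_\alpha=\frac1D\sum_{x\sim y}|x\rangle\langle y|\,T\,|x\rangle\langle y| .$$

For unit vectors $e\in\mathcal H_{\mathcal X}$ and $\chi\in\mathcal M$,

$$\Lambda(T)(e\otimes\chi)=\frac1D\sum_x|x\rangle\otimes\Big(\sum_{y\sim x}e_y\langle y|\Big)T(|x\rangle\otimes\chi).$$

The terms are orthogonal, so the squared norm is at most $D^{-2}\sum_{x\sim y}|e_y|^2\le1/D$. If $\phi$ has Schmidt rank at most $r$, its Schmidt coefficients sum to at most $\sqrt r\|\phi\|$. The triangle inequality gives

$$\|\Lambda(T)\phi\|\le\sqrt{r/D}\,\|\phi\| .\tag{S2}$$

*Step 2: mixed derivatives.* Define

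$$X_\alpha f(U)=\partial_uf(Ue^{iuH_\alpha})\big|_{u=0},\qquad Y_\alpha f(U)=\partial_uf(e^{iuH_\alpha^T}U)\big|_{u=0}.$$

Write $f=\langle\Psi|\Pi|\Psi\rangle$, where all Kraus indices are recorded in orthogonal states and $\Pi$ is diagonal in this record. There are $2N$ positions immediately before or after a query. At each position, every branch has Schmidt rank at most $r$, since a query acts locally.

For each query, $X_\alpha$ inserts $\pm iH_\alpha$ at one of its two positions, and $Y_\alpha$ inserts $\pm iH_\alpha^T$ at the other. Each insertion can be in the bra or the ket. Thus $\sum_\alpha Y_\alpha X_\alpha f$ consists of $4N^2$ terms, each with insertions at two distinct positions and each summed over $\alpha$.

Consider one term. After complex conjugation we may assume that the earlier insertion is in the ket. Let $\phi_\beta$ be the branches at that position, so that $\sum_\beta\|\phi_\beta\|^2=1$. Different branches do not interfere. Within one branch, let $T_1$ be the isometric evolution between the two positions, let $T_2$ be the remaining evolution, and put $P=T_2^\dagger\Pi T_2$. Up to sign, the branch contributes

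$$\langle\phi_\beta|T_1^\dagger P\,\Lambda(T_1)|\phi_\beta\rangle\qquad\text{or}\qquad\langle\phi_\beta|T_1^\dagger\,\Lambda(PT_1)|\phi_\beta\rangle ,$$

according to whether the later insertion is in the ket or the bra. By (S2), either has modulus at most $\sqrt{r/D}\,\|\phi_\beta\|^2$. Hence, for every $U$,

$$\Big|\sum_\alpha Y_\alpha X_\alpha f(U)\Big|\le4N^2\sqrt{r/D}.\tag{S3}$$

*Step 3: diffusion.* By (S1), $\mathbb E_\nu[(X_\alpha+Y_\alpha)F]=0$ for every smooth $F$. Take $F=X_\alpha f$ and sum over $\alpha$. With the Laplacian $\Delta=\sum_\alpha X_\alpha^2$, Eq. (S3) yields

$$|\mathbb E_\nu\Delta f|\le4N^2\sqrt{r/D}.$$

The function $e^{\tau\Delta}f$ is an average of translates $U\mapsto f(UW)$ over the heat kernel. Each translate is again the acceptance probability of a rank-$r$ algorithm with $N$ queries, because the rank condition holds for every unitary. The last bound therefore applies to $e^{\tau\Delta}f$. Integrating in time gives

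$$|\mathbb E_\nu f-\mathbb E_\nu e^{\tau\Delta}f|\le4\tau N^2\sqrt{r/D}.\tag{S4}$$

*Step 4: convergence to the Haar average.* On the irreducible representation of $\mathrm U(D)$ with highest weight $(w_1\ge\dots\ge w_D)$, the Casimir operator $-\Delta$ has eigenvalue

$$\frac1D\Big[\sum_iw_i^2+\sum_{i<i'}(w_i-w_{i'})\Big].$$

For a nonzero constant weight, the first sum is at least $D$. For a nonconstant weight, the two sums are at least $1$ and $D-1$. So $-\Delta$ has spectral gap at least one, also on the product group.

The function $f-\mathbb E_\mu f$ lies in the span of the monomials of degree $N$ in the entries of $U$ and degree $N$ in their conjugates. This space is translation invariant and has dimension at most $d^{4N}$. Its reproducing kernel is constant on the diagonal, with value equal to that dimension. Thus each of its elements obeys $\sup|F|\le d^{2N}\|F\|_{L^2(\mu)}$, and

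$$\sup_U|e^{\tau\Delta}f(U)-\mathbb E_\mu f|\le d^{2N}e^{-\tau}.$$

Taking $\tau=(2N+1)\ln d$ and adding (S4) proves the lemma. ∎

## C. Proof of the computational NFL bounds

*A test for low risk.* Let $\mathcal V_U$ be the hypothesis channel, averaged over the learner's randomness, and define

$$F_c=\frac1d\sum_z\langle z|U^\dagger\mathcal V_U(|z\rangle\langle z|)U|z\rangle ,$$

where $z$ runs over the computational basis. The risk equals $\frac d{d+1}(1-F_e)$, where $F_e$ is the entanglement fidelity with $U$ [21]. The projector onto the maximally entangled state is dominated by $\sum_z|zz\rangle\langle zz|$, so $F_e\le F_c$. Hence

$$R_U\ge1-F_c-1/d.\tag{S5}$$

Consider the following test. Run the learner, draw $z$ uniformly, and perform a swap test between $\mathcal V_U(|z\rangle\langle z|)$ and a fresh copy of $U|z\rangle$. The test accepts with probability $(1+F_c)/2$, is efficient, and makes $N+1$ queries.

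For an $(r,t,N)$ learner, condition on its training set and on $z$. Lemma 2 then applies with $s=rt+1$. For a rank-$r$ learner, Lemma 3 applies. Let $\delta$ be the resulting bound on the test's advantage in distinguishing $\nu$ from $\mu$. In the two cases,

$$\delta=O\big(N(rt+n)/D\big)\qquad\text{and}\qquad\delta=O\big(nN^3\sqrt{r/D}\big).$$

*Removing the stored keys.* For $0\le h\le L+1$, obtain $U^{(h)}$ from $U_k$ by replacing $G_j$ with $V_j$ on all levels $\ell\ge h$. Thus $U^{(L+1)}=U_k$.

The unitaries $U^{(h+1)}$ and $U^{(h)}$ differ only on level $h$. In both, $k_h$ enters only through the $V_j$ of that level, because the level that stored $k_h$ has been replaced or does not exist. Fix all other keys, which also fixes the bits $b_j$ on level $h$. A query to either unitary, or to its inverse, can then be implemented efficiently with at most two block queries to $(V_{k_h,j})$.

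Change level $h$ in three steps:

1. Replace the $V_j$ by independent Haar unitaries. By Lemma 1, the acceptance probability changes negligibly.
2. Replace each $V_j^TJ^{b_j}V_j$ by $V_j$. This passes from $\nu$ to $\mu$ and costs at most $\delta$.
3. Restore the pseudorandom $V_j$, again by Lemma 1.

Summing over $h$, the mean values of $F_c$ for $U_k$ and $U^{(0)}$ differ by at most $2(L+1)\delta+\mathrm{negl}(n)$.

*Prediction without stored keys.* In $U^{(0)}$ the levels are independent. Condition on the level containing $z$, and use Lemma 1 to replace that level by Haar blocks. Call the resulting unitary $U$. We now use the hybrid argument of Ref. [29].

Let $z'$ be a uniform basis state in the block of $z$. Let $\sigma$ exchange $|z\rangle$ and $|z'\rangle$, and let $P$ project onto their span. Given $z$ and $z'$, the unitaries $U$ and $U\sigma$ have the same law.

The purified final states of training with $U$ and with $U\sigma$ differ in norm by at most $2\sum_{q=1}^N\|P\phi_q\|$. Here $\phi_q$ is the state of the run with $U$ just before query $q$ if it is forward, and just after it if it is inverse. These states do not depend on $z$ or $z'$, so $\mathbb E\|P\phi_q\|^2\le2/D$. The mean distance is therefore at most $3N/\sqrt D$.

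Since $U\sigma|z\rangle=U|z'\rangle$, the mean fidelity on input $z$ equals

$$\mathbb E\,\langle z'|U^\dagger\mathcal V_{U\sigma}(|z\rangle\langle z|)U|z'\rangle\le\mathbb E\,\langle z'|U^\dagger\mathcal V_{U}(|z\rangle\langle z|)U|z'\rangle+\frac{3N}{\sqrt D}\le\frac1D+\frac{3N}{\sqrt D}.$$

The last step averages over the $D$ orthonormal vectors $U|z'\rangle$. The bound is negligible because $D$ is superpolynomial.

We conclude that $\mathbb E_kF_c\le2(L+1)\delta+\mathrm{negl}(n)$. With (S5), this proves (3) and (5).

In the subexponential setting, a learner of size at most $2^{m/40}$ gives tests covered by the last statement of Lemma 1. There are $O(L)$ errors of size $2^{-\Omega(m)}$, and $N/\sqrt D=2^{-\Omega(m)}$. Since $L\le n$ and $m=\omega(\log n)$, their sum is $2^{-\Omega(m)}$. This completes the proofs of Theorems 1(b) and 2. ∎

## D. Details of the learner at intermediate rank

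We prove Theorem 1(c). Its hypotheses give $t\le D/(rt)\le\mathrm{poly}(n)$, so $r$ is superpolynomial and in particular $r\ge2$.

*Training set.* Let $r'$ and $t'$ be the largest powers of two with $r'\le r-1$ and $t'\le t$. Put $s=r't'$, so that $s\ge rt/4$ and $st'\le D$. Split $I=\{0,\dots,s-1\}$ into intervals $I_1,\dots,I_{t'}$ of length $r'$, and let $a(x)$ be the index of the interval containing $x$.

Give the reference an extra basis state $|\bot\rangle$, and let $|+\rangle$ be the uniform superposition of the $B=d/D$ block labels. The training inputs are

$$|\psi_a\rangle=|+\rangle\otimes\frac1{\sqrt2}\Big(|0\rangle|\bot\rangle+\frac1{\sqrt{r'}}\sum_{x\in I_a}|x\rangle|x\rangle\Big).$$

They are efficiently prepared and have Schmidt rank at most $r'+1\le r$.

Call an output basis state $|j,y,x\rangle$ *idle* if $x=\bot$. Otherwise call it a *hit* if $y\in I$ and a *miss* if $y\notin I$. Output $a$ splits into these three parts as $(|v\rangle+|g_a\rangle+|g_a'\rangle)/\sqrt2$. The idle part $|v\rangle$ is a unit vector independent of $a$, and

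$$|g_a\rangle=\frac1{\sqrt{Br'}}\sum_j\sum_{x\in I_a,\,y\in I}(G_j)_{yx}|j,y,x\rangle .$$

*One round.* Take one copy of each of the $t'$ outputs. Make the two-outcome projective measurement that checks both of the following conditions:

1. Exactly one register is a hit, and if it holds $|j,y,x\rangle$, it is register $a(x)$.
2. If $a(y)\ne a(x)$, register $a(y)$ is idle.

On success, the unnormalized state is

$$\sum_j\sum_{x,y\in I}c_{xy}(G_j)_{yx}\;|j,y,x\rangle_{a(x)}\,|v\rangle_{a(y)}\bigotimes_{a\ne a(x),a(y)}\frac{|v\rangle+|g_a'\rangle}{\sqrt2},\tag{S6}$$

where the factor $|v\rangle_{a(y)}$ is omitted if $a(x)=a(y)$. The coefficient $c_{xy}=c_{yx}$ equals $(2Br')^{-1/2}$ in that case and $(4Br')^{-1/2}$ otherwise.

Let $\Sigma$ exchange $x$ and $y$ inside the hit register, and then swap registers $a(x)$ and $a(y)$. This is an efficiently computable involution of the basis strings that pass the check. In (S6), it sends the vector indexed by $(j,x,y)$ to the one indexed by $(j,y,x)$. The component with label $j$ is therefore an eigenvector of $\Sigma$ with eigenvalue $(-1)^{b_j}$. Measuring $j$, without revealing which register holds it, and then measuring $\Sigma$ gives $(j,b_j)$ without error.

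*Success probability.* Let $A_j$ be the $I\times I$ corner of $G_j$. The terms of (S6) are orthogonal, so a round succeeds with label $j$ with probability at least

$$\frac{\|A_j\|_2^2}{4Br'}\prod_a\Big(1-\frac{\|g_a\|^2}2\Big)\ \ge\ \frac{\|A_j\|_2^2}{4Br'}\Big(1-\frac1{2Br'}\sum_{j'}\|A_{j'}\|_2^2\Big).\tag{S7}$$

We show below that, for all but a negligible fraction of keys, every class satisfies

$$\frac{s^2}{2D}\le\operatorname*{avg}_{j\in\text{class}}\|A_j\|_2^2\le\frac{3s^2}{2D}.\tag{S8}$$

Since $s^2/r'=st'\le D$, the last bracket in (S7) is then at least $1/4$. A class containing a fraction $w$ of the blocks is read with probability at least $wst'/(32D)$ per round.

As in the proof of Theorem 1(a), we need only classes with $w\ge\varepsilon/(16\lambda)$. Hence $O(n\lambda D/(\varepsilon st'))$ rounds read all of them, except with negligible probability. Each round uses $t'$ copies, which gives (4). The hypothesis is built as before.

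*Proof of (S8).* Suppose first that $V_j$ is Haar random. The vectorization of $G_j$ has squared norm $D$, lies in the symmetric or antisymmetric subspace, and has a law invariant under $W\otimes W$. By Schur's lemma, its second moment is $(\mathbb 1\pm\mathrm{SWAP})/(D\pm1)$. Thus

$$\mathbb E\|A_j\|_2^2=\frac{s(s\pm1)}{D\pm1}=(1+o(1))\frac{s^2}D .$$

The function $\|A_j\|_2^2$ is $4\sqrt s$-Lipschitz in $V_j$. By (F5), it deviates from its mean by more than $s^2/(10D)$ with probability at most $2e^{-\Omega(s^3/D)}$. The exponent is superpolynomial, because $s\ge D/\mathrm{poly}(n)$. By a union bound, all blocks have $\|A_j\|_2^2$ within $(1\pm0.2)s^2/D$, except with negligible probability.

Now fix a class. Its average of $\|A_j\|_2^2/s$ is the probability of observing $y\in I$ after applying $U_k$ to $|j,x\rangle$, with $j$ uniform in the class and $x$ uniform in $I$. Since $D/s$ is polynomial, polynomially many block queries estimate this probability to within $0.1\,s/D$, with negligible failure probability.

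Consider the test that accepts when the estimate is outside $(1\pm0.35)s/D$. It accepts negligibly often for Haar $V_j$, and almost always when (S8) fails. The bit stored by the class is independent of the key that generates it, so Lemma 1 shows that (S8) fails with negligible probability. A union bound over the $(L+1)\lambda$ classes finishes the proof. ∎

## E. Resources that suffice for every target

Let $|\psi\rangle$ be any training state prepared by a polynomial-size unitary circuit, and let $r\ge2$. Split the computational basis of $\mathcal H_{\mathcal X}$ into $K=\lceil d/(r-1)\rceil$ intervals of length at most $r-1$, with projectors $P_a$. Put $p_a=\|P_a\psi\|^2$. The states

$$|\psi_a\rangle=\frac{|0\rangle|\bot\rangle+P_a|\psi\rangle}{\sqrt{1+p_a}}$$

have Schmidt rank at most $r$. Each is obtained from $(|0\rangle|\bot\rangle+|\psi\rangle)/\sqrt2$ by a measurement that succeeds with probability at least $1/2$.

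Take one output for each $a$, and project onto exactly one register being non-idle. Coherently record its position $a$, and move it to the first place. Discarding the idle registers, which are in a fixed product state, leaves

$$\prod_{a'}(1+p_{a'})^{-1/2}\sum_a|a\rangle\otimes UP_a|\psi\rangle .$$

Projecting the position register onto the uniform superposition gives exactly $(U\otimes\mathbb 1)|\psi\rangle$. Since $\prod_a(1+p_a)\le e$, the total success probability is at least $1/(eK)$.

Thus $O((d/r)^2)$ copies of rank-$r$ data yield one copy of the original output on average. When $d/r$ is polynomial, every efficient learner with a fixed training set of such states can be run at rank $r$. A superpolynomial ratio $d/r$ is therefore necessary for a separation from fixed entangled training sets. Under our cryptographic assumption, Theorems 1 and 2 show that it is also sufficient.
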